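# The Limits of Swarm RL: Three maximal classes of symmetric voting backups

Claude

*Autonomous unpublished manuscript*

## Abstract

In Swarm RL, the heads of a Q-ensemble vote on their backup actions, and each head must receive an action that it values at least as much as its previous greedy action. We determine how far this requirement can be relaxed. We consider exact synchronous backups on finite MDPs, and all schemes that treat the $K\ge2$ heads symmetrically and see only each head's current ranking of the actions and its previous greedy action. Such a scheme always converges to the optimal Q-function if and only if it lies in one of three maximal classes, one of which is Swarm RL. Every other deterministic scheme fails on some MDP at each discount factor above $1-1/(3K)$, and the order $1/K$ is sharp.

Two consequences follow. If an always convergent deterministic scheme sees only the sets of preferred actions, then whenever it represents any head, it uses either one cluster or at least as many as an optimal Set Cover. With at least three heads and three actions, exactly one always convergent rule is unbiased when all actions are equally good. The counterexamples come from a converse to the policy improvement theorem.

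## 1 Introduction

The heads of a Q-ensemble can share knowledge by influencing the actions in one another's backups. Bootstrapped DQN [1] does not use this channel, since each head backs up its own greedy action. In Shared Learning [2], one head advises all the others. Chourasia [3] proposed an intermediate class, *Swarm RL*, in which a head accepts any action that it values at least as much as its previous greedy action. That paper states that the whole class converges to $Q^*$. It then argues that the heads should form as few clusters as possible, which leads to a Set Cover problem.

It is tempting to go further. One could cap the number of clusters and leave a few heads unrepresented. One could overrule a lone dissenter, or let the other heads elect each head's action so as to remove maximization bias. The theory in [3] gives a sufficient condition for convergence and does not say whether any of these changes is safe.

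We give a necessary and sufficient condition for exact backups under symmetric schemes that use current rankings and previous greedy actions. The intuition is that a scheme must maintain some comparison between Q-tables. Swarm RL compares each head with its own past. A scheme can instead compare each head with the other heads' past, or with their present. We prove that there is no fourth option. A scheme that breaks each of the three comparisons somewhere, even on unrelated ballots, fails on an MDP assembled from those violations.

Section 2 gives the model and earlier work. Section 3 presents the converse to policy improvement, and Section 4 uses it to classify the convergent schemes. Section 5 derives the clustering lower bound and identifies the unbiased rules. Section 6 gives a six-state example. The proofs are in the appendices.

## 2 Background

### 2.1 Notation

Fix heads $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and an action set $A$ of finite size $m\ge2$. An MDP $(S,A,T,R,\gamma)$ has finitely many states, a discount factor $\gamma\in[0,1)$ and rewards in $[0,1-\gamma]$. Q-tables take values in $[0,1]$. The Bellman operator is $\mathcal T$, its fixed point is $Q^*$, and $\|\cdot\|$ is the supremum norm.

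A *ranking* $\succ$ is a strict total order on $A$. Its *top segments* and *bottom segments* are the sets formed by its first few and last few actions. A vector $x\in\mathbb R^A$ *fits* $\succ$ if $a\succ b$ implies $x(a)\ge x(b)$. A *lottery* $f$ is a distribution on $A$, and $x(f)=\sum_a f(a)x(a)$. We identify an action with the lottery concentrated on it.

### 2.2 Voting on backups

A *ballot* $(\succ,\theta)$ consists of a ranking and a *threshold* action. Its *preferred set* is $\mathcal A=\{a:a\succeq\theta\}$. A *profile* lists one ballot per head. An *outcome* $(\succ_i,\theta_i,f_i)_{i\in\mathcal K}$ is a profile together with one lottery per head.

A *class* is a set of outcomes that contains at least one for each profile and is closed under permuting the heads. A *rule* is a class with exactly one outcome per profile. A class is *deterministic* if all its lotteries are actions.

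A *run* of a class starts from arbitrary tables $Q_0^{(i)}$ and follows

$$Q^{(i)}_{t+1}(s,a)=R(s,a)+\gamma E_T\big[V_t^{(i)}(s')\big],\qquad V_t^{(i)}(s)=Q_t^{(i)}\big(s,\pi_t^{(i)}(s)\big).\tag{1}$$

Let $g_t^{(i)}(s)$ be any maximizer of $Q_t^{(i)}(s,\cdot)$. As in [3], the first step is greedy: $\pi_0^{(i)}=g_0^{(i)}$. At each time $t\ge1$ and state $s$, head $i$ submits a ranking that $Q_t^{(i)}(s,\cdot)$ fits, with threshold $g_{t-1}^{(i)}(s)$. The lotteries $\pi_t^{(i)}(s)$ come from any outcome of the class for that profile. Lotteries are averaged in (1), not sampled.

A class is *optimality preserving* if every head converges to $Q^*$ in every run on every MDP.

### 2.3 Earlier work

Bellemare et al. [4] give sufficient conditions for an operator to preserve optimality, and Lan et al. [5] do so for ensemble targets. Double Q-learning [6] has ensemble extensions in [7, 8]. Chourasia and Singla [9] apply committee voting to the behaviour policy while keeping greedy backups. On the negative side, Williams and Baird [10] show that asynchronous policy iteration can cycle, and Ren et al. [11] give a sufficient condition for a noisy backup to have several fixed points. We know of no earlier classification of convergent voting backups.

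Our convergence proof adapts two known ideas: the monotonicity argument for modified policy iteration [12], and the contraction of the difference between two heads [6]. The main contribution is the necessity of the resulting conditions.

## 3 A converse to weak policy improvement

We first identify when rankings alone guarantee that a backup does not enlarge the difference between two tables. Say that $(\succ,f)$ *dominates* $(\succ',f')$ if there are vectors $x$ fitting $\succ$ and $y$ fitting $\succ'$ with

$$x(f)-y(f')>\max_a\big(x(a)-y(a)\big).\tag{2}$$

**Lemma 3.1.**

1. *If $f$ and $f'$ are actions, domination holds exactly when no action $a$ satisfies both $a\succeq f$ and $f'\succeq' a$.*
2. *If $L$ is a bottom segment of both rankings and $f(L)<f'(L)$, domination holds.*

Consider policies $\pi$ and $\omega$, each ranking actions by its own Q-function. If $\pi$ dominates $\omega$ at no state, then

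$$\max(V^\pi-V^\omega)\le\max(Q^\pi-Q^\omega)\le\gamma\max(V^\pi-V^\omega),$$

so $V^\pi\le V^\omega$. The Weak Policy Improvement Theorem of [3] is the case in which $a=\omega(s)$ serves in Lemma 3.1(1).

The next theorem goes in the other direction. A *pattern* on an index set $I$ is a family $(\succ_w,f_w)_{w\in I}$ of rankings and lotteries.

**Theorem 3.2 (Realization).** *Let $|I|=N\ge2$. For each ordered pair $u\ne v$ in $I$, suppose we are given a pattern in which $u$ dominates $v$. Then for every $\gamma$ close enough to $1$, there are an MDP with rewards in $(0,1-\gamma)$ and suboptimal stationary policies $(\pi^w)_{w\in I}$ with the following property. At each state, the rows $Q^{\pi^w}(s,\cdot)$ have no ties, and their rankings together with the lotteries $\pi^w(s)$ form one of the given patterns.*

*If all the given lotteries are actions, this holds for every $\gamma>1-1/N$, with $N(N-1)$ states and $\|Q^{\pi^w}-Q^*\|\ge1/3$ for all $w$.*

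## 4 The three maximal classes

An outcome is *unanimous* if $f_i(Z)=1$ for all $i$ whenever $Z$ contains every threshold and is a top segment of every ranking. A class is unanimous if all its outcomes are. Consider three classes.

- **Swarm RL**, $\mathsf S$: each $f_i$ is supported on $\{a:a\succeq_i\theta_i\}$.
- **Cross-Swarm RL**, $\mathsf C$: each $f_i$ is supported on $\{a:a\succeq_i\theta_j\text{ for all }j\ne i\}$.
- **Balanced RL**, $\mathsf B$: the outcome is unanimous and no head dominates another.

Each contains the rule that gives every head its top action. The deterministic part of $\mathsf S$ is the class of [3].

**Theorem 4.1.** *A class is optimality preserving if and only if it is contained in $\mathsf S$, in $\mathsf C$ or in $\mathsf B$. None of these three classes contains another.*

Thus Swarm RL is maximal: adding any one outcome, with its permutations, destroys the convergence guarantee.

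The theorem also completes the convergence proof in [3], which infers the existence of a limit from the fact that each operator is a contraction. That inference needs more, since every operator is also a contraction along the periodic runs constructed below.

To prove necessity, we treat a head at each of three consecutive times as three indices in Theorem 3.2. This also gives quantitative information.

**Theorem 4.2.** *Suppose a deterministic class is contained in none of $\mathsf S,\mathsf C,\mathsf B$, and let $\gamma>1-1/(3K)$. There are an MDP and a nonempty open set of initial tables from each of which some run fails to converge to $Q^*$. For a rule, every run from these tables fails. If the class is unanimous, the MDP has $9K(3K-1)$ states, and in these runs*

$$\liminf_{t\to\infty}\|Q_t^{(i)}-Q^*\|\ge1/3\qquad\text{for every head }i.$$

The dependence on $K$ has the right order.

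**Theorem 4.3.** *For each $K\ge3$, there is a deterministic class contained in none of $\mathsf S,\mathsf C,\mathsf B$ whose runs all converge to $Q^*$ whenever $\gamma<K/(K+4)$.*

## 5 Clustering lower bound and unbiased rules

### 5.1 Set Cover as a lower bound

Optimal Swarm RL [3] reads only the preferred sets $\mathcal A_i$. Call a deterministic class an *approval class* if membership of an outcome depends only on these sets and the assigned actions.

The *committee* of an outcome is $W=\{f_1,\dots,f_K\}$, and $|W|$ is its number of clusters. Head $i$ is *represented* if $f_i\in\mathcal A_i$. Let $\tau$ be the size of an optimal Set Cover, that is, the least size of a set of actions meeting every $\mathcal A_i$.

**Theorem 5.1.** *An approval class is optimality preserving if and only if either it is contained in $\mathsf S$, or each of its outcomes has one of these forms:*

1. *a single cluster, whose action is preferred by some head;*
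2. *an exact cover, meaning $W\cap\mathcal A_i=\{f_i\}$ for all $i$;*
3. *an exact anti-cover, meaning $|W|\ge2$ and $W\setminus\mathcal A_i=\{f_i\}$ for all $i$.*

*Consequently, in an optimality-preserving approval class, every outcome that represents some head has $|W|=1$ or $|W|\ge\tau$.*

If such a class ever uses a cover that is not exact, it must lie in $\mathsf S$. It then uses at least $\tau$ clusters on every profile, and Optimal Swarm RL attains this bound.

Partial covers therefore fail. Let $2\le k<\min(K,m)$, and consider an approval class that represents as many heads as possible using at most $k$ clusters. On singleton preferred sets naming exactly $k+1$ actions, it has $1<|W|<\tau$. So it is not optimality preserving.

Rankings remove this obstacle. Choose a committee of any size that contains some head's top action, and give each head its favourite member. Every such outcome lies in $\mathsf B$ (Appendix B), so convergence holds without solving a Set Cover problem.

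### 5.2 Removing maximization bias

Maximization bias already appears when all actions are equally good. Let $(x_i,\theta_i)_{i\in\mathcal K}$ be i.i.d. with finite support, where $x_i\in\mathbb R^A$ has no ties and $E[x_i]=0$. Head $i$ submits the ranking of $x_i$ and the threshold $\theta_i$. Call a rule *unbiased* if $E[x_1(f_1)]=0$ for every such distribution.

**Theorem 5.2.** *Let $m\ge3$. For $K\ge3$, the only unbiased optimality-preserving rule is*

$$f_i(a)=\frac{\#\{j\ne i:\ a\text{ is the top action of }\succ_j\}}{K-1}.\tag{3}$$

*In particular, no deterministic rule has both properties. For $K=2$ there are exactly two such rules: (3), and the rule $f_1=\theta_2,\ f_2=\theta_1$.*

For two heads, (3) is the exact synchronous form of Double Q-learning. With three or more heads, one might let the other heads elect each head's action by plurality or Borda count, with a fixed order for ties. The theorem shows that every deterministic symmetric rule of this kind fails on some MDP.

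## 6 A six-state example

Take three heads, actions $a,b,c$ and any $\gamma>1/2$. Cap the committee at two actions. When the preferred sets are three distinct singletons, the rule elects $\{a,b\}$ and assigns $a$ to the head left out.

The states are the six orderings $(i,j,k)$ of the heads, and transitions are deterministic. The table lists the MDP and each head's Q-values at state $(i,j,k)$.

| Action | Reward | Next state | Head $i$ | Head $j$ | Head $k$ |
|---|---|---|---|---|---|
| $a$ | $0$ | $(j,i,k)$ | $\gamma^2$ | $\gamma$ | $0$ |
| $b$ | $1-\gamma$ | $(i,k,j)$ | $1$ | $1-\gamma$ | $1-\gamma+\gamma^2$ |
| $c$ | $1-\gamma$ | $(k,i,j)$ | $1-\gamma+\gamma^2$ | $1-\gamma$ | $1$ |

The greedy actions of $i,j,k$ are $b,a,c$. The rule assigns $b,a,a$, with values $1,\gamma,0$. Substituting these values into (1) reproduces the table, so it is a fixed point.

The greedy actions are unique. Hence all initial tables with these unique greedy actions, and with row maxima close enough to $1,\gamma,0$, converge to this fixed point. Yet $V^*=1$ everywhere, every head is at distance $\gamma$ from $Q^*$, and at each state two heads back up the only suboptimal action.

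The cause is that head $i$ dominates head $k$. Letting head $k$ take its preferred committee member $b$ would remove the domination, but its preferred set $\{c\}$ does not reveal that preference.

## 7 Concluding remarks

For exact backups driven symmetrically by rankings and previous greedy actions, there are exactly three maximal optimality-preserving classes. Swarm RL is one of them, so its representation requirement cannot be weakened. It can be replaced by the Cross-Swarm or Balanced requirement, and the latter permits committees of any size. These results concern convergence and make no claim about exploration, regret or neural approximation.

## References

[1] I. Osband, C. Blundell, A. Pritzel, and B. Van Roy. Deep exploration via bootstrapped DQN. In *NIPS*, 2016.

[2] R. R. Menon and B. Ravindran. Shared learning: Enhancing reinforcement in Q-ensembles. arXiv:1709.04909, 2017.

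[3] R. Chourasia. Optimal Swarm RL: An improved deep exploration strategy. Preprint.

[4] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: New operators for reinforcement learning. In *AAAI*, 2016.

[5] Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In *ICLR*, 2020.

[6] H. van Hasselt. Double Q-learning. In *NIPS*, 2010.

[7] X. Wang and A. Vinel. Cross learning in deep Q-networks. arXiv:2009.13780, 2020.

[8] O. Peer, C. Tessler, N. Merlis, and R. Meir. Ensemble bootstrapping for Q-learning. In *ICML*, 2021.

[9] R. Chourasia and A. Singla. Unifying ensemble methods for Q-learning via social choice theory. arXiv:1902.10646, 2019.

[10] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

[11] Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen, and C. Zhang. On the estimation bias in double Q-learning. arXiv:2109.14419, 2021.

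[12] M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24, 1978.

[13] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 1977.

[14] F. Brandt, M. Greger, and R. Romen. On strategyproofness and localizedness in social choice. Draft, 2025.

# APPENDICES

## A Theoretical results

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

**Proof of Lemma 3.1.** If an action $a$ as in part 1 exists, then $x(f)-y(f')\le x(a)-y(a)$, so (2) fails. Otherwise the sets $U=\{a:a\succeq f\}$ and $L=\{a:f'\succeq' a\}$ are disjoint. With $x=\mathbb 1_U$ and $y=-\mathbb 1_L$, inequality (2) reads $2>1$. For part 2, take $x=y=-\mathbb 1_L$. □

**Proof of Theorem 3.2.** Let $H=\{z\in\mathbb R^I:\sum_w z_w=0\}$. We will construct a finite set $S$ and attach to each $s\in S$ one of the given patterns, a vector $V(s)\in H$, and vectors $q(s,a)\in\mathbb R^I$. They will satisfy:

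- **(a)** $q_w(s,\cdot)$ fits $\succ_w$, and $q_w(s,f_w)=V_w(s)$, for the pattern at $s$;
- **(b)** the orthogonal projection of each $q(s,a)$ onto $H$ lies in the interior, relative to $H$, of $\gamma\operatorname{conv}\{V(s'):s'\in S\}$;
- **(c)** for each $u\ne v$, some $V(s)$ is a positive multiple of $e_u-e_v$.

*These conditions suffice.* Add to each row $q_w(s,\cdot)$ a vector that strictly decreases along $\succ_w$, has mean zero under $f_w$, and has entries of absolute value at most $\eta$. For small $\eta$, this preserves (a) and (b) and removes all ties.

Let $R(s,a)$ be the mean of the coordinates of $q(s,a)$. By (b), there is a distribution $T(\cdot|s,a)$ such that

$$q_w(s,a)=R(s,a)+\gamma\sum_{s'}T(s'|s,a)V_w(s')\qquad\text{for all }w.$$

Let $\pi^w(s)$ be the lottery $f_w$ of the pattern at $s$. By (a), the display is the Bellman equation of $\pi^w$, so $q_w=Q^{\pi^w}$. By (c), each policy is beaten at some state by another, and so is suboptimal. An increasing affine change of rewards places them in $(0,1-\gamma)$ and preserves all rankings.

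*Construction for actions.* The states are the pairs $(u,v)$ with $u\ne v$, each carrying its given pattern. Put

$$V(u,v)=e_u-e_v,\qquad q\big((u,v),a\big)=\mathbb 1\{a\succeq_u f_u\}\,e_u-\mathbb 1\{f_v\succeq_v a\}\,e_v.$$

Conditions (a) and (c) are immediate. By Lemma 3.1(1), the two indicators are never both one. Thus $q\in\{e_u,-e_v,0\}$, and its projection has $\ell_1$ norm at most $2(1-1/N)<2\gamma$.

The convex hull of the vectors $e_u-e_v$ is $\{z\in H:\|z\|_1\le2\}$, because any $z\in H$ with $\|z\|_1=2$ equals $\sum_{u,v}z_u^+z_v^-(e_u-e_v)$. This proves (b).

For the error bound, take $\eta<1/(5N)$ and put $r=1/N-\eta$. Before rescaling, all rewards have absolute value at most $1/N+\eta$. At state $(u,v)$, action $f_u$ earns at least $r$. Hence $V^*\ge r/(1-\gamma)$ everywhere, and

$$\big(Q^*-Q^{\pi^v}\big)\big((u,v),f_v\big)\ge-\frac1N-\eta+\frac{\gamma r}{1-\gamma}+1=\frac r{1-\gamma}+1-\frac2N\ge\frac r{1-\gamma}.$$

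Mapping the reward interval $(-6/(5N),6/(5N))$ onto $(0,1-\gamma)$ multiplies differences by $5N(1-\gamma)/12$. The error becomes at least $5Nr/12\ge1/3$.

*Construction for lotteries.* For each pair $u\ne v$, choose witnesses $x,y$ of (2) in its pattern. Subtract constants so that $x(f_u)=y(f_v)=0$, and scale both by a common positive factor so that $\|x\|,\|y\|\le1$. There is then a $\kappa>0$ with $x(a)-y(a)\le-\kappa$ for all pairs and all actions. Put $\lambda=\kappa/(8N^2)$.

For a Euclidean unit vector $\ell\in H$, let $u$ and $v$ index a largest and a smallest coordinate. The positive and negative parts of $\ell$ each sum to at least $1/2$, so $\ell_u,|\ell_v|\ge1/(2N)$. Attach to $\ell$ the pattern and witnesses of $(u,v)$, and put

$$V(\ell)=\ell,\qquad q(\ell,a)=\ell+\frac{\lambda x(a)}{\ell_u}e_u+\frac{\lambda y(a)}{|\ell_v|}e_v.$$

Condition (a) holds, and

$$\|q(\ell,a)\|_2^2\le1-2\lambda\kappa+8N^2\lambda^2=1-\lambda\kappa.$$

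Let $\rho=\sqrt{1-\lambda\kappa}$ and fix $\rho'\in(\rho,1)$. Choose a finite set $S$ of unit vectors of $H$ that includes every $(e_u-e_v)/\sqrt2$ and whose convex hull contains the ball of radius $\rho'$ in $H$. Then (c) holds, and (b) holds for every $\gamma>\rho/\rho'$. □

### A.2 Convergence of the three classes

**Lemma A.1.** *Fix a run and a map $\sigma:\mathcal K\to\mathcal K$. Put $n_t=\max_{i,s,a}\big(Q_{t-1}^{(\sigma i)}-Q_t^{(i)}\big)^+(s,a)$. Suppose that $0\le\epsilon_t\to0$ and*

$$V_t^{(i)}(s)\ge\max_aQ_{t-1}^{(\sigma i)}(s,a)-n_t-\epsilon_t\tag{4}$$

*for all $i$, $s$ and $t\ge1$. Then every head converges to $Q^*$.*

*Proof.* By (1) and (4),

$$\mathcal TQ_{t-1}^{(\sigma i)}-\gamma(n_t+\epsilon_t)\le Q_{t+1}^{(i)}\le\mathcal TQ_t^{(i)}.\tag{5}$$

Since $Q_t^{(\sigma i)}\le\mathcal TQ_{t-1}^{(\sigma i)}$, we get $n_{t+1}\le\gamma(n_t+\epsilon_t)$, and so $n_t\to0$. Let $d_t=\max_i\|Q_t^{(i)}-Q^*\|\le1$. Then (5) gives $d_{t+1}\le\gamma\max(d_t,d_{t-1})+o(1)$. Therefore $\limsup d_t=0$. □

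For $\mathsf S$, take $\sigma$ to be the identity. For $\mathsf C$, take any $\sigma$ without fixed points. In both cases $V_t^{(i)}(s)\ge Q_t^{(i)}(s,g_{t-1}^{(\sigma i)}(s))$, which gives (4) with $\epsilon_t=0$.

For $\mathsf B$, put $D_t=\max_{i,j}\|Q_t^{(i)}-Q_t^{(j)}\|$. No head dominates another, so $\|V_t^{(i)}-V_t^{(j)}\|\le D_t$ and $D_{t+1}\le\gamma D_t$ for $t\ge1$. The next lemma finishes this case.

**Lemma A.2.** *A run of a unanimous class with $D_t\to0$ converges to $Q^*$.*

*Proof.* Fix $i$, $s$ and $t\ge1$. Write $x=Q_t^{(i)}(s,\cdot)$ and $\ell=\min_kx(\theta_k)$.

Suppose $x(a)<\ell-2(m-1)D_t$. Then two consecutive values of $x$ between $x(a)$ and $\ell$ differ by more than $2D_t$. The actions above this gap form a top segment of every head's ranking, and they include all thresholds. By unanimity, $a$ has probability zero. Hence $V_t^{(i)}(s)\ge\ell-2(m-1)D_t$.

Each $\theta_k$ maximizes $Q_{t-1}^{(k)}(s,\cdot)$. With $\sigma$ the identity, this gives

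$$\ell\ge\max_aQ_{t-1}^{(i)}(s,a)-2D_{t-1}-n_t.$$

Apply Lemma A.1 with $\epsilon_t=2(m-1)D_t+2D_{t-1}$. □

### A.3 Proofs of Theorems 4.1 and 4.2

Sufficiency was proved above. Let $\mathcal F$ be a class contained in none of $\mathsf S,\mathsf C,\mathsf B$.

**Step 1: a class that is not unanimous fails for every $\gamma>0$.** Suppose an outcome has $f_j(Z)<1$, where $Z$ is a common top segment containing all thresholds.

Use states $s_0$, $s_1$ and $(a,c)\in A\times\{0,1\}$. All actions lead from $s_0$ to $s_1$, and from $(a,c)$ to $(a,1-c)$. Action $a$ leads from $s_1$ to $(a,0)$. The only nonzero rewards are $R(s_1,a)=1-\gamma$ for $a\in Z$.

Put $\xi_c^i(a)=\max_bQ_0^{(i)}((a,c),b)$. In every run, for $t\ge1$,

$$Q_t^{(i)}(s_1,a)=R(s_1,a)+\gamma^t\,\xi^i_{(t-1)\bmod2}(a).$$

Require that $\xi_0^i$ have the unique maximizer $\theta_i$ and that $\xi_1^i$ strictly decrease along $\succ_i$. These conditions define a nonempty open set of initial tables. The given profile then occurs at $s_1$ at every even $t\ge2$, and we use the given outcome there. Along these times,

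$$Q^{(j)}_{t+1}(s_0,\cdot)\to\gamma(1-\gamma)f_j(Z)<\gamma(1-\gamma)=Q^*(s_0,\cdot).$$

From now on, assume that $\mathcal F$ is unanimous.

**Step 2: loops.** For outcomes of $\mathcal F$, write $O\to O'$ if each head's top action in $O$ is its threshold in $O'$. A *loop* is a triple $O_0\to O_1\to O_2\to O_0$.

Every profile has an outcome, so every outcome has a successor. Every pair $O\to O'$ extends to a loop: add an outcome whose thresholds are the top actions of $O'$ and whose top actions are the thresholds of $O$.

A loop defines a pattern on $I=\mathcal K\times\mathbb Z_3$, in which $(i,c)$ carries the ranking and lottery of head $i$ in $O_c$. We claim that for any distinct $(i,c)$ and $(j,c')$, the first dominates the second in some loop.

Loops can be rotated and their heads permuted. So only $c'-c$ matters, together with whether $i=j$.

*Case $c'=c$.* Since $\mathcal F$ is unanimous and not contained in $\mathsf B$, one head dominates another in some outcome. Extend that outcome to a loop.

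*Case $c'=c+1$.* There are an outcome $O$ and heads $i,j$ such that

$$f_j(L)>0,\qquad L=\{a:\theta_i\succ_ja\}.$$

We can arrange $i=j$ because $\mathcal F\not\subseteq\mathsf S$, and we can arrange $i\ne j$ because $\mathcal F\not\subseteq\mathsf C$.

Let $\succ^*$ rank $\theta_i$ first and have $L$ as a bottom segment. Choose an outcome $O''$ in which every ballot is $(\succ^*,\theta_i)$. Choose an outcome $O'$ in which every threshold is $\theta_i$, each head $k$ ranks $\theta_k$ first, and head $i$ has ranking $\succ^*$. Then $O''\to O'\to O$.

Unanimity gives $f_j''(L)=0$. Consequently

$$f_j''(L)<f_i'(L)\qquad\text{or}\qquad f_i'(L)<f_j(L).\tag{6}$$

The set $L$ is a bottom segment of all three rankings involved. By Lemma 3.1(2), either inequality makes a head in one outcome dominate a head in the next. The two heads coincide exactly when $i=j$, as required.

*Case $c'=c-1$.* Choose $O\notin\mathsf S$ and $j$ with $f_j(L)>0$, where $L=\{a:\theta_j\succ_ja\}$. Choose $O\to O'\to O''$ so that every head has ranking $\succ_j$ in both $O'$ and $O''$.

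In $O''$, every threshold is the common top action, so $f_j''(L)=0$. Thus (6) holds for every $i$, whether or not $i=j$. This time a head in one outcome dominates a head in the preceding one. The claim follows.

**Step 3: a periodic run.** Apply Theorem 3.2 to these patterns, with $N=3K$. We obtain an MDP in which each state $s$ carries a loop $(O_c^s)_{c\in\mathbb Z_3}$, and suboptimal policies with Q-functions $Q^{i,c}$ and values $V^{i,c}\in(0,1)$.

Add a clock. The states become $(s,c)\in S\times\mathbb Z_3$, and every transition increases $c$ by one. This does not change optimal values. Define

$$\bar Q_t^{(i)}\big((s,c),a\big)=Q^{i,t+c}(s,a).$$

At time $t$ and state $(s,c)$, these tables give the rankings of $O^s_{t+c}$. The previous greedy actions are the top actions of $O^s_{t+c-1}$, which are the thresholds of $O^s_{t+c}$. Using these outcomes, the right side of (1) is

$$R(s,a)+\gamma E_T\big[V^{i,t+c+1}(s')\big]=\bar Q_{t+1}^{(i)}\big((s,c),a\big).$$

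It remains to handle the greedy first step. Let $2\epsilon>0$ be smaller than every gap between two entries of a row of any $Q^{i,c}$. Require that the row $Q_0^{(i)}((s,c),\cdot)$ have as its unique maximizer the top action of head $i$ in $O_c^s$. Require also that its maximum be at distance less than $\epsilon$ from $V^{i,c}(s)$. This is a nonempty open set of initial tables.

The first step gives $\|Q_1^{(i)}-\bar Q_1^{(i)}\|\le\gamma\epsilon$. By induction, the profiles are those of $\bar Q_t$, the same outcomes can be used, and $\|Q_t^{(i)}-\bar Q_t^{(i)}\|\le\gamma^t\epsilon$. For a rule, these outcomes are forced. No head converges to $Q^*$.

This proves necessity in Theorem 4.1. Together with Step 1 and the second part of Theorem 3.2, it also proves Theorem 4.2.

**Step 4: the three classes are incomparable.** Let every head rank $a$ first and $b$ second. Each of the following outcomes belongs to exactly one of the three classes.

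| $\theta_1$ | Other thresholds | $f_1$ | Other actions | Class |
|---|---|---|---|---|
| $b$ | $a$ | $b$ | $a$ | $\mathsf S$ |
| $a$ | $b$ | $b$ | $a$ | $\mathsf C$ |
| $b$ | $a$ | $b$ | $b$ | $\mathsf B$ |

This completes both proofs. □

### A.4 Proof of Theorem 4.3

Allow two kinds of outcomes, with arbitrary thresholds.

1. All heads receive the same action, which is the top action of some head.
2. Two heads $i,j$ have top action $b$, and the other $K-2$ have top action $c\ne b$. Head $i$ receives $b$, and all other heads receive $c$.

This class is unanimous. It is not contained in $\mathsf B$, because $i$ dominates $j$ in the second kind. It is not contained in $\mathsf S$ or $\mathsf C$ either: let all thresholds equal the top action of head 1, and give everyone a different top action of head 2.

Let $\Phi_t$ be the largest distance of any head's table from the mean table. At a fixed state and time $t\ge1$, write $x_k$ for the row of head $k$ and $v_k$ for its backed-up value. Bars denote means over heads. For the first kind, $|v_k-\bar v|\le\Phi_t$.

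For the second kind, put $\lambda_k=x_k(b)-x_k(c)$. Any two of these numbers differ by at most $4\Phi_t$, and $\lambda_k\le0$ for $k\notin\{i,j\}$. Hence $0\le\lambda_i,\lambda_j\le4\Phi_t$. Also

$$\bar v=\bar x(c)+\lambda_i/K,\qquad\bar v\ge\bar x(b)-\lambda_j/K.$$

The equality gives $|v_k-\bar v|\le(1+4/K)\Phi_t$ for $k\ne i$, and $v_i-\bar v\ge-\Phi_t$. The inequality gives $v_i-\bar v\le(1+4/K)\Phi_t$.

Therefore $\Phi_{t+1}\le\gamma(1+4/K)\Phi_t$. If $\gamma<K/(K+4)$, then $D_t\le2\Phi_t\to0$, and Lemma A.2 applies. □

### A.5 Proof of Theorem 5.1

No approval class is contained in $\mathsf C$. To see this, take an outcome in which every preferred set is $A$. We may change the rankings so that head 1 ranks $f_1$ last and head 2 ranks a different action last. Each threshold is then the last action of its ranking, so $\theta_2\succ_1f_1$.

By Theorem 4.1, it remains to show that the three listed forms are exactly the assignments that lie in $\mathsf B$ for all ballots with the given preferred sets.

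*The forms lie in $\mathsf B$.* In each form, every member of $W$ is preferred by some head. A common top segment containing the thresholds contains every preferred set, so the outcome is unanimous. In forms 1 and 2, every head receives its best member of $W$, and $a=f_i$ in Lemma 3.1(1) shows that $i$ does not dominate $j$. In form 3, every head receives its worst member, and $a=f_j$ shows the same.

*Nothing else does.* We can make $\bigcup_i\mathcal A_i$ a top segment of every ranking. Unanimity then forces $W\subseteq\bigcup_i\mathcal A_i$, which settles the case $|W|=1$.

Suppose $|W|\ge2$, and take heads with $f_i\ne f_j$. Their rankings can be chosen independently so that $U=\{a:a\succeq_if_i\}$ and $L=\{a:f_j\succeq_ja\}$ are

$$U=\begin{cases}\{f_i\}&i\text{ represented},\\ \{f_i\}\cup\mathcal A_i&\text{otherwise},\end{cases}\qquad L=\begin{cases}\{f_j\}\cup(A\setminus\mathcal A_j)&j\text{ represented},\\ \{f_j\}&\text{otherwise}.\end{cases}$$

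By Lemma 3.1(1), these sets must meet. They do not meet if $i$ is represented and $j$ is not. So every represented head has the same action as every unrepresented head. Since $|W|\ge2$, either all heads are represented or none is.

If all are represented, then $f_i\notin\mathcal A_j$ whenever $f_i\ne f_j$, which is form 2. If none is, then $f_j\in\mathcal A_i$ whenever $f_i\ne f_j$, which is form 3.

Finally, outcomes in $\mathsf S$ or of form 2 have $|W|\ge\tau$, while form 3 represents no head. □

### A.6 Proof of Theorem 5.2

**Step 1: a rule is unbiased exactly when each head's lottery ignores its own ballot.** If it does, then $f_1$ is independent of $x_1$, and $E[x_1(f_1)]=0$.

Conversely, let the rule be unbiased. For a ballot $\beta$, let $z_\beta(a)$ equal $(m+1)/2$ minus the position of $a$ in its ranking. Then $\sum_\beta z_\beta=0$. Given a distribution $\mu$ of full support on ballots, let each head independently draw $\beta\sim\mu$ and use its threshold and the vector $z_\beta/\mu(\beta)$. These vectors have mean zero.

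Write $p_\mu(\beta)$ for the expected lottery of head 1 given its ballot $\beta$. Unbiasedness says that

$$\sum_\beta z_\beta\big(p_\mu(\beta)\big)=0.$$

Replacing $z_\beta$ and $z_{\beta'}$ by $z_\beta+\eta e_a$ and $z_{\beta'}-\eta e_a$, for small $\eta>0$, preserves the rankings and the zero mean. Subtracting the two resulting identities, for each $a$, gives $p_\mu(\beta)=p_\mu(\beta')$.

Both sides are homogeneous polynomials in $\mu$ of degree $K-1$, so their coefficients agree. By symmetry, each coefficient is a multinomial coefficient times the lottery for one multiset of other ballots. Hence $f_i=h((\beta_j)_{j\ne i})$ for a single symmetric function $h$.

**Step 2: the classes $\mathsf S$ and $\mathsf C$.** By Theorem 4.1, an optimality-preserving rule lies in one of the three classes.

In $\mathsf S$, a head can force any action by making it both its top action and its threshold. This contradicts Step 1.

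In $\mathsf C$, let head $i$ rank $\theta_j$ first. This shows that $h=\theta_j$ for every $j\ne i$, which is impossible for $K\ge3$. For $K=2$ it gives the stated rule, which does lie in $\mathsf C$.

**Step 3: the class $\mathsf B$.** Give heads 1 and 2 the ballots $\beta$ and $\beta'$, and let $\zeta$ list the remaining ballots. The two heads receive $h(\beta',\zeta)$ and $h(\beta,\zeta)$. By Lemma 3.1(2), these lotteries give equal mass to every common bottom segment of $\beta$ and $\beta'$.

It follows that $h$ ignores thresholds. It also follows that swapping two adjacent actions in one argument changes only the probabilities of those two actions. By unanimity, $h=c$ when all arguments rank $c$ first.

This swap property is Gibbard's localizedness [13]. Its connection with dictatorship is known; see also [14]. We include the short remaining argument for completeness.

Suppose $a$ is immediately above $b$ in one argument, and let $\Delta$ be the signed mass that moves from $a$ to $b$ when they are swapped. In another argument, an adjacent swap of any different pair leaves the probability of $a$ or of $b$ unchanged, both before and after the first swap. It therefore preserves $\Delta$. So we can raise any $c\notin\{a,b\}$ to the top of all other arguments without changing $\Delta$.

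If the swapping argument itself has a top action $c\notin\{a,b\}$, unanimity now gives $\Delta=0$. Thus $h$ depends only on top actions.

If $a$ and $b$ are its top two actions, raise a fixed third action $c$ in all other arguments. This shows that $\Delta$ depends only on $a$ and $b$. Changing all $K-1$ top actions from $a$ to $b$ moves mass one, so $\Delta=1/(K-1)$. Starting from equal top actions and changing them one at a time gives (3).

Rule (3) is unbiased by Step 1 and lies in $\mathsf B$ by Appendix B.3. □

### A.7 Open questions

**Longer memory.** Which maximal classes arise when ballots include several earlier rankings?

**Asymmetric schemes.** Symmetry reduces all pairs of indices to the cases of Appendix A.3. Schemes with designated leaders need a further argument.

**The exact constant.** Theorems 4.2 and 4.3 determine the order of the largest critical discount factor among failing deterministic classes, $1-\Theta(1/K)$. They leave the constant open.

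## B Containment results

### B.1 Containment of the original Swarm RL

An iteration of [3] chooses actions with $Q_t^{(i)}(s,f_i)\ge Q_t^{(i)}(s,\theta_i)$. Ranking $\theta_i$ last among the actions of equal value turns this condition into $f_i\succeq_i\theta_i$. The converse holds because the row fits the ranking. So these iterations are exactly the runs of the deterministic part of $\mathsf S$.

### B.2 Containment of committee rules

Suppose each head receives its favourite member of a common committee that contains some head's top action. Then $f_j\succeq_jf_i$ for all $i,j$, so Lemma 3.1(1) excludes domination. Any nonempty common top segment contains that top action, and hence contains each head's favourite member. The outcome lies in $\mathsf B$.

### B.3 Containment of rule (3) and Double Q-learning

Let $g_k$ be the top action of head $k$. Rule (3) is unanimous because it uses only top actions. If $x$ fits $\succ_i$ and $j\ne i$, then for any $y$,

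$$(K-1)\big(x(f_i)-y(f_j)\big)=x(g_j)-y(g_i)+\sum_{k\ne i,j}(x-y)(g_k)\le(K-1)\max_a(x-y)(a),$$

since $x(g_j)\le x(g_i)$. No head dominates another, so the rule lies in $\mathsf B$.

For $K=2$, each table is evaluated at the other's greedy action. Exchanging the names of the two tables after every step gives Double Q-learning [6] with exact simultaneous updates and step size one.
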